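\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\large\bf Sharp Convergence Rates of Conjugate Gradient Fixed Point Algorithms under Arbitrary Line Searches}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract:}
Iiduka proposed to accelerate the Krasnosel'ski\u\i-Mann algorithm for nonexpansive mappings by nonlinear conjugate gradient directions, and asked for a line search that works with all the classical formulas. We determine what the best possible line search achieves with each of his five formulas. With the Dai--Yuan formula, no line search ensures convergence: there is a constrained quadratic program in two variables on which every sequence of positive step sizes fails. With the Fletcher--Reeves formula, the optimal worst-case residual after $n$ iterations is asymptotic to $\sqrt{8/(e\ln n)}$ times the initial distance, and an explicit step size attains it. With the steepest descent, PRP+, and HS+ formulas, the optimal factor is exactly $2\sqrt{n^n/(n+1)^{n+1}}$, as for the Krasnosel'ski\u\i-Mann algorithm, and no nonnegative conjugate gradient parameter improves on it. These lower bounds hold even if the step sizes are chosen with complete knowledge of the mapping. Finally, we show that the sign of the parameter is the obstruction. A randomized conjugate gradient algorithm with occasional negative parameters reaches residual $\varepsilon$ in $O(\varepsilon^{-2}/\ln(1/\varepsilon))$ expected iterations for every nonexpansive mapping with a fixed point.}

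\section{Introduction}\label{sec:1}
Let $H$ be a real Hilbert space and let $T\colon H\to H$ be nonexpansive, that is, Lipschitz continuous with constant one. Our subject is the problem
\begin{align}\label{prob}
\text{find } x^\star\in \Fix(T):=\{x\in H\colon T(x)=x\},
\end{align}
which is assumed to have a solution. Given iterates $x_n$, we write
\begin{align*}
g_n:=x_n-T(x_n),\qquad y_n:=g_{n+1}-g_n,\qquad D:=\min_{x\in\Fix(T)}\|x_0-x\|.
\end{align*}

The Krasnosel'ski\u\i-Mann algorithm $x_{n+1}:=x_n-\alpha g_n$ with $\alpha\in(0,1)$ converges weakly to a fixed point \cite[Theorem 5.14]{bc}, and $\|g_n\|=O(D/\sqrt n)$ \cite{csv}. For $\alpha=1/2$, Gu and Yang \cite{gy} proved the exact worst-case bound
\begin{align}\label{gy}
\|g_n\|\le\rho_nD\quad(n\ge1),\qquad
\rho_n:=2\sqrt{\frac{n^n}{(n+1)^{n+1}}}\sim\frac{2}{\sqrt{en}},
\end{align}
and showed that a plane rotation attains it.\footnote{They consider the iterates of a resolvent, equivalently of a firmly nonexpansive mapping, in a Euclidean space. For a Hilbert space, apply their result to $P_V(\Id+T)/2$ on the span $V$ of $x_0,\dots,x_{n+1}$ and the fixed point nearest to $x_0$.}

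Since $g_n$ plays the part of a gradient, it is natural to seek a faster algorithm of the conjugate gradient form
\begin{align}\label{cg}
d_0:=-g_0,\qquad x_{n+1}:=x_n+\alpha_nd_n,\qquad d_{n+1}:=-g_{n+1}+\beta_nd_n,
\end{align}
which stops if a residual vanishes. Iiduka \cite{iiduka} studied \eqref{cg} with the steepest descent choice $\beta_n^{\rm SD}:=0$ and with the Fletcher--Reeves, Dai--Yuan, Polak--Ribi\`ere--Polyak, and Hestenes--Stiefel formulas (see \cite{hz} for their history):
\begin{align}\label{formulas}
\begin{aligned}
\beta_n^{\rm FR}&:=\frac{\|g_{n+1}\|^2}{\|g_n\|^2},&
\beta_n^{\rm PRP+}&:=\max\left\{\frac{\ip{g_{n+1}}{y_n}}{\|g_n\|^2},0\right\},\\
\beta_n^{\rm DY}&:=\frac{\|g_{n+1}\|^2}{\ip{d_n}{y_n}},&
\beta_n^{\rm HS+}&:=\max\left\{\frac{\ip{g_{n+1}}{y_n}}{\ip{d_n}{y_n}},0\right\}.
\end{aligned}
\end{align}
When $T$ is a projected gradient mapping, these are conjugate gradient methods for constrained convex optimization. He proved that $\|g_n\|\to0$, under further hypotheses for FR, PRP+, and HS+, provided that every step satisfies the Wolfe-type conditions
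\begin{align}\label{wolfe}
\|g_{n+1}\|^2-\|g_n\|^2\le\delta\alpha_n\ip{g_n}{d_n},\qquad
\ip{g_{n+1}}{d_n}\ge\sigma\ip{g_n}{d_n},
\end{align}
where $0<\delta\le\sigma<1$. Such steps need not exist. In his experiments the line search always succeeded for SD and PRP+, but it succeeded in at most half of the iterations for FR and DY. He therefore asked for line searches that apply to all the formulas \cite[Section 4]{iiduka}. This leaves two basic questions.
\begin{enumerate}
\item[(Q1)] Does each formula admit a line search that converges for every $T$?
\item[(Q2)] Can \eqref{cg} have a better worst-case rate than the Krasnosel'ski\u\i-Mann algorithm?
\end{enumerate}

General complexity theory does not answer them. The optimal residual bound for unrestricted deterministic algorithms is $2D/(n+1)$ \cite{lieder,pr}, but the Halpern algorithm, which attains it, is not of the form \eqref{cg}. Negative results on conjugate gradient methods usually concern a specified line search. Examples are the worst-case analyses with exact searches in \cite{dfst} and the examples with Wolfe steps in vector optimization in \cite{lp}. They leave open whether another search would succeed. For composite optimization, Hamana and Narushima \cite{hn} use a three-term direction and hence go outside \eqref{cg}.

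To treat all line searches at once, we associate with a formula $\mathsf F$ the number
\begin{align}\label{res}
\Res_n(\mathsf F):=\sup_{H,\,T,\,x_0\colon D\le1}\ \ \inf_{\alpha_0,\dots,\alpha_{n-1}>0}\ \ \min_{0\le k\le n}\|g_k\|.
\end{align}
The step sizes in \eqref{res} are chosen after $T$. A lower bound on $\Res_n(\mathsf F)$ thus applies to every line search, however many evaluations it makes and however far it looks ahead. Our main result is as follows.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[{\rm(i)}] $\Res_n({\rm SD})=\Res_n({\rm PRP+})=\Res_n({\rm HS+})=\rho_n$ for all $n\ge1$. No choice of $\alpha_k\in\mathbb R$ and $\beta_k\ge0$ in \eqref{cg} has a smaller worst-case residual.
\item[{\rm(ii)}] $\Res_n({\rm DY})>1/4$ for all $n\ge1$.
\item[{\rm(iii)}] $\Res_n({\rm FR})\sim\sqrt{8/(e\ln n)}$ as $n\to\infty$.
\item[{\rm(iv)}] For $\bar D\ge2\varepsilon>0$, there is a randomized algorithm of the form \eqref{cg}, with $\alpha_n>0$, $\beta_n\in(-1,0]$, and one evaluation of $T$ per iteration, that reaches $\|g_n\|\le\varepsilon$ in an expected number
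\begin{align*}
O\left(\frac{(\bar D/\varepsilon)^2}{\ln(\bar D/\varepsilon)}\right)
\end{align*}
of iterations whenever $D\le\bar D$. The implied constant is absolute.
\end{enumerate}
\end{thm}

The upper bounds in (i) and (iii) hold for the last iterate and use explicit step sizes. Knowing $T$ in advance therefore gives no advantage in (i), and none to leading order in (iii).

The answer to (Q1) is negative for DY, even in constrained quadratic programming (Section \ref{sec:3}). It is positive for the other four formulas, for all of which the single rule
\begin{align}\label{rule}
\alpha_n:=\frac{\|g_n\|^2}{4\|d_n\|^2}
\end{align}
gives weak convergence to a fixed point. In the worst case, however, $n$ optimally chosen FR steps do only as well as about $(\ln n)/2$ Krasnosel'ski\u\i-Mann steps. The answer to (Q2) is that the order of the iteration complexity can be improved if and only if negative $\beta_n$ are allowed. The algorithm in (iv) remains slower than the Halpern algorithm; its purpose is to establish this equivalence.

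Several ingredients have earlier sources. The proof of (i) adapts the classical fact that three-term recurrences of positive type have real zeros \cite{chihara} and applies it to the rotation of \cite{gy}. Our normalizations of the FR and DY directions underlie the analyses in \cite{albaali,dy}. Step sizes resembling \eqref{rule} were used for minimization in \cite{sz}. For (iv), related ideas are the correction by a difference of residuals \cite{popov}, negative momentum in games \cite{gidel}, and random long steps in gradient descent \cite{ap}.

In what follows, $\mathbb N:=\{0,1,\dots\}$, $\Id$ is the identity mapping, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\ip zw=\Re(\bar zw)$.

\section{Conjugate gradient fixed point algorithms with arbitrary step sizes}\label{sec:2}
Put $G:=\Id-T$. Expanding $\|T(x)-T(x')\|^2\le\|x-x'\|^2$ gives
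\begin{align}\label{coco}
\ip{G(x)-G(x')}{x-x'}\ge\tfrac12\|G(x)-G(x')\|^2\qquad(x,x'\in H).
\end{align}
In particular, $\alpha_n\ip{d_n}{y_n}\ge\|y_n\|^2/2$. For positive step sizes, the denominator $\ip{d_n}{y_n}$ in \eqref{formulas} is therefore positive unless $y_n=0$. In that case we set $\beta_n^{\rm HS+}:=\beta_n^{\rm DY}:=0$; this never happens in the examples used for the lower bounds. All five formulas are thus nonnegative.

\begin{lem}\label{lem:short}
If $x_{n+1}=x_n-\alpha g_n$ with $\alpha\in(0,1/2]$, then
\begin{align*}
\ip{g_{n+1}}{y_n}\le0\quad\text{and}\quad\|y_n\|^2\le\|g_n\|^2-\|g_{n+1}\|^2.
\end{align*}
\end{lem}

\begin{proof}
By \eqref{coco}, $\ip{g_n}{y_n}\le-\|y_n\|^2$, which is the first inequality. The second follows on expanding $\|g_n\|^2=\|g_{n+1}-y_n\|^2$.
\end{proof}

The lower bounds in this section use the following mappings of $\mathbb C$:
\begin{align}\label{Tnu}
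T_\nu(z):=(1-\nu)z,\qquad\nu=|\nu|(\sin\theta+\ii\cos\theta),\quad 0<\theta<\frac\pi2,\quad0<|\nu|\le2\sin\theta.
\end{align}
Here $G(z)=\nu z$ and $\Fix(T_\nu)=\{0\}$. For $t\in\mathbb R$,
\begin{align}\label{factor}
|1-t\nu|^2=\cos^2\theta+(t|\nu|-\sin\theta)^2.
\end{align}
Thus $T_\nu$ is a rotation if $|\nu|=2\sin\theta$, and a strict contraction otherwise.

These mappings already show that \eqref{wolfe} can fail at $n=0$. For a rotation, the first condition forces $\alpha_0<1$ and the second forces $2\alpha_0\sin^2\theta\ge1-\sigma$. These are incompatible for small $\theta$.

\subsection{Algorithm \eqref{cg} with $\beta_n\ge0$}
The following theorem allows any dependence of the parameters on $T$ and on the iterates.

\begin{thm}\label{thm:pos}
\begin{enumerate}
\item[{\rm(i)}] Let $T=T_\nu$. Every sequence generated by \eqref{cg} with $\alpha_n\in\mathbb R$ and $\beta_n\ge0$ satisfies
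\begin{align*}
|x_n|\ge(\cos\theta)^n|x_0|\qquad(n\in\mathbb N).
\end{align*}
\item[{\rm(ii)}] Let $T$ be any nonexpansive mapping, and let $\beta_n$ be $\beta_n^{\rm SD}$, $\beta_n^{\rm PRP+}$, or $\beta_n^{\rm HS+}$. If $\alpha_n=1/2$ for all $n$, then \eqref{cg} is the Krasnosel'ski\u\i-Mann algorithm with $\alpha=1/2$. Under \eqref{rule}, it is that algorithm with $\alpha=1/4$.
\end{enumerate}
\end{thm}

Take $|x_0|=1$ and the rotation with $\sin^2\theta=1/(n+1)$. Item (i) gives
\begin{align*}
\min_{k\le n}|g_k|\ge2\sin\theta\,(\cos\theta)^n=\rho_n.
\end{align*}
Together with item (ii) and \eqref{gy}, this proves Theorem \ref{thm:main}(i). Since $\rho_n^2>4/(e(n+1))$, an algorithm with $\beta_n\ge0$ needs, in the worst case, at least
\begin{align}\label{count}
\left\lfloor\frac{4D^2}{e\,\varepsilon^2}\right\rfloor
\end{align}
iterations to reach a residual $\varepsilon\le D/2$. For a randomized algorithm, this holds for every realization.

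\subsubsection{Proof of Theorem \ref{thm:pos}}
(i) Fix the numbers $\alpha_n,\beta_n$ that occur in the given run. Define real polynomials by $p_0(z):=1$, $q_0(z):=z$, and
\begin{align*}
p_{n+1}(z):=p_n(z)-\alpha_nq_n(z),\qquad q_{n+1}(z):=zp_{n+1}(z)+\beta_nq_n(z).
\end{align*}
Induction gives $x_n=p_n(\nu)x_0$, $d_n=-q_n(\nu)x_0$, $\deg p_n\le n$, $p_n(0)=1$, and $q_n(0)=0$.

Let $\Im z>0$. We claim that $p_n(z)\ne0$ and that $w_n:=q_n(z)/p_n(z)$ has positive imaginary part. This is clear for $n=0$. If it holds for $n$, then $p_{n+1}(z)=p_n(z)(1-\alpha_nw_n)\ne0$ and
\begin{align*}
\Im w_{n+1}=\Im\left(z+\frac{\beta_nw_n}{1-\alpha_nw_n}\right)
=\Im z+\frac{\beta_n\Im w_n}{|1-\alpha_nw_n|^2}>0.
\end{align*}
This proves the claim. As $p_n$ has real coefficients, all its zeros are real. Hence $p_n(z)=\prod_{j=1}^n(1-t_jz)$ with real numbers $t_j$, some possibly zero. By \eqref{factor}, each factor has modulus at least $\cos\theta$ at $z=\nu$.

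(ii) Suppose that $d_n=-g_n$. Then $\alpha_n$ is $1/2$ or $1/4$, respectively, and Lemma \ref{lem:short} gives $\beta_n=0$. Thus $d_{n+1}=-g_{n+1}$, and the assertion follows by induction. \qed

\subsection{Algorithm \eqref{cg} with $\beta_n=\beta_n^{\rm DY}$}
For the DY formula, the total reduction of the residual on $T_\nu$ is limited by a constant that depends on neither the step sizes nor the number of iterations.

\begin{thm}\label{thm:dy}
Let $T=T_\nu$, $x_0\ne0$, and $c:=\tan\theta$. For arbitrary positive step sizes, Algorithm \eqref{cg} with $\beta_n=\beta_n^{\rm DY}$ satisfies
\begin{align*}
|g_n|\ge\exp\left(-\frac\pi2\,c(1+c)^2\right)|g_0|\qquad(n\in\mathbb N).
\end{align*}
\end{thm}

For the rotation with $c=1/4$ and $|x_0|=1$, the right-hand side is $(2/\sqrt{17})e^{-25\pi/128}>0.26$. This proves Theorem \ref{thm:main}(ii). The theorem also covers $T(z)=-\ii tz$ for every $t\in(0,1]$, so the failure occurs for contractions with arbitrarily small Lipschitz constant.

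\subsubsection{Proof of Theorem \ref{thm:dy}}
The reason for the failure is that the angle between $d_n$ and $-g_n$ can never decrease. Its tangent is the number $\tau_n$ in the next lemma, which will be used again in Section \ref{sec:3}.

\begin{lem}\label{lem:dy}
Suppose that $G\colon\mathbb C\to\mathbb C$ is real-linear and that
\begin{align*}
\Re(\bar sG(s))>0,\qquad\kappa(s):=\frac{\Im(\bar sG(s))}{\Re(\bar sG(s))}\ge0\qquad(s\ne0).
\end{align*}
Suppose also that $g_0\ne0$ and $\kappa(g_0)>0$. For arbitrary positive step sizes, Algorithm \eqref{cg} with $\beta_n=\beta_n^{\rm DY}$ never stops, and $\ip{g_n}{d_n}<0$ for all $n$. Put $s_n:=d_n/\ip{g_n}{d_n}$. There are numbers $u_n>0$ and $0=\tau_0<\tau_1\le\tau_2\le\cdots$ such that
\begin{enumerate}
\item[{\rm(i)}] $\bar g_ns_n=1+\ii\tau_n$, and hence $|g_n|\ge1/|s_n|$, with equality for $n=0$;
\item[{\rm(ii)}] $\tau_{n+1}=\tau_n+u_n\kappa(s_n)$;
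\item[{\rm(iii)}] $s_{n+1}/s_n=(1+\ii\tau_{n+1})/(1-u_n+\ii\tau_{n+1})$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $s_0=g_0/|g_0|^2$, so (i) holds for $n=0$, and $\kappa(s_0)>0$. Suppose that $\ip{g_n}{d_n}<0$ and that (i) holds for $n$. Then $x_{n+1}=x_n-h_ns_n$ with $h_n:=-\alpha_n\ip{g_n}{d_n}>0$. Put $u_n:=h_n\Re(\bar s_nG(s_n))>0$ and define $\tau_{n+1}$ by (ii). By linearity,
\begin{align}\label{dy1}
\bar g_{n+1}s_n=\bar g_ns_n-h_n\overline{G(s_n)}\,s_n=1-u_n+\ii\tau_{n+1}.
\end{align}
Since $\tau_{n+1}\ge\tau_1>0$, we have $g_{n+1}\ne0$. Also $\ip{d_n}{y_n}=\alpha_n\ip{d_n}{G(d_n)}>0$, so $\beta_n>0$. The DY formula gives
\begin{align*}
\ip{g_{n+1}}{d_{n+1}}=-\beta_n\ip{d_n}{y_n}+\beta_n\ip{g_{n+1}}{d_n}=\beta_n\ip{g_n}{d_n}<0.
\end{align*}
Consequently, $s_{n+1}-s_n$ is a real multiple of $g_{n+1}$. The number $\bar g_{n+1}s_{n+1}$ therefore has imaginary part $\tau_{n+1}$, by \eqref{dy1}. Its real part is $1$ by the definition of $s_{n+1}$. This is (i) for $n+1$, and division by \eqref{dy1} gives (iii).
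\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dy}]
Lemma \ref{lem:dy} applies with $\kappa\equiv1/c$, so $u_n=c(\tau_{n+1}-\tau_n)$. Put $B_n:=|1-u_n+\ii\tau_{n+1}|$. Then $u_n\le c\tau_{n+1}\le cB_n$, and hence $|1+\ii\tau_{n+1}|\le(1+c)B_n$. It follows that
\begin{align*}
\frac{|s_{n+1}|^2}{|s_n|^2}=1+\frac{2u_n-u_n^2}{B_n^2}
\le\exp\left(2c(1+c)^2\,\frac{\tau_{n+1}-\tau_n}{1+\tau_{n+1}^2}\right).
\end{align*}
Since $(\tau_n)$ is nondecreasing,
\begin{align*}
\sum_{n=0}^\infty\frac{\tau_{n+1}-\tau_n}{1+\tau_{n+1}^2}\le\int_0^\infty\frac{d\tau}{1+\tau^2}=\frac\pi2.
\end{align*}
Thus $|s_n|\le|s_0|\exp(\pi c(1+c)^2/2)$, and Lemma \ref{lem:dy}(i) gives the result.
\end{proof}

\subsection{Algorithm \eqref{cg} with $\beta_n=\beta_n^{\rm FR}$}
The FR algorithm can always be made to converge, but in the worst case only logarithmically.

\begin{thm}\label{thm:fr}
Consider Algorithm \eqref{cg} with $\beta_n=\beta_n^{\rm FR}$ and $g_0\ne0$.
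\begin{enumerate}
\item[{\rm(i)}] If $T=T_\nu$, then for arbitrary real step sizes,
\begin{align*}
|x_n|\ge\cos\theta\;(n+1)^{-(\sec\theta-1)/2}\,|x_0|\qquad(n\in\mathbb N).
\end{align*}
\item[{\rm(ii)}] For every nonexpansive $T$ with $\Fix(T)\ne\emptyset$, the step sizes \eqref{rule} are well defined and lie in $(0,1/4]$. The resulting sequence converges weakly to a fixed point, its distance to each fixed point is nonincreasing, and
\begin{align*}
\|g_n\|^2\le\frac{8D^2}{\ln(n+2)}\qquad(n\in\mathbb N).
\end{align*}
\item[{\rm(iii)}] Under \eqref{rule}, $\|g_n\|^2\le(1+o(1))\,8D^2/(e\ln n)$, where the $o(1)$ term depends only on $n$.
\end{enumerate}
\end{thm}

Item (i) excludes linear convergence even for the strict contractions in \eqref{Tnu}. Now take $|x_0|=1$ and the rotation with $\theta^2=2/\ln n$, for large $n$. Since $\sec\theta-1=\theta^2/2+O(\theta^4)$, item (i) gives
\begin{align*}
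\min_{k\le n}|g_k|\ge(1+o(1))\,2\theta e^{-1/2}=(1+o(1))\sqrt{\frac8{e\ln n}}.
\end{align*}
With item (iii), this proves Theorem \ref{thm:main}(iii).

\subsubsection{Proof of Theorem \ref{thm:fr}}
For $u\ne0$, let $u^\dagger:=u/\|u\|^2$ be its inversion in the unit sphere. In this subsection, put $s_n:=-d_n/\|g_n\|^2$ and $s_{-1}:=0$. The FR recursion becomes
\begin{align}\label{frs}
s_n=s_{n-1}+g_n^\dagger,\qquad x_{n+1}=x_n-\alpha_n\|g_n\|^2s_n.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:fr}(i)]
By Theorem \ref{thm:pos}(i), no $x_n$ vanishes. Put $\mu:=\nu/|\nu|^2$, so that $\bar x_ng_n^\dagger=\mu$. By \eqref{frs}, $\bar x_{n+1}s_n-\bar x_ns_n$ is real, and $\bar x_{n+1}s_{n+1}=\bar x_{n+1}s_n+\mu$. Whatever the step sizes are, we therefore have
\begin{align}\label{angular}
\Im(\bar x_ns_n)=\Im(\bar x_{n+1}s_n)=(n+1)|\mu|\cos\theta.
\end{align}
For $t\in[0,1]$, put $w(t):=\bar x_{n+1}s_n+t\mu$ and $m(t):=\Im w(t)=(n+1+t)|\mu|\cos\theta$. The number $1/w(t)$ lies on the circle with center $-\ii/(2m(t))$ and radius $1/(2m(t))$. Hence
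\begin{align*}
\frac d{dt}\ln|w(t)|=\Re\frac\mu{w(t)}\le\frac{\Im\mu+|\mu|}{2m(t)}=\frac{1+\sec\theta}{2(n+1+t)}.
\end{align*}
Since $w(1)/w(0)=s_{n+1}/s_n$, integrating and summing gives
\begin{align*}
|s_n|\le(n+1)^{(1+\sec\theta)/2}|s_0|,\qquad\text{where }|s_0|=|\mu|/|x_0|.
\end{align*}
By \eqref{angular}, $|x_n|\ge(n+1)|\mu|\cos\theta/|s_n|$, and the assertion follows.
\end{proof}

For the upper bounds, we follow the vector harmonic mean of the residuals,
\begin{align*}
v_n:=\left(\frac1{n+1}\sum_{k=0}^ng_k^\dagger\right)^{\dagger}=(n+1)s_n^\dagger.
\end{align*}
Under \eqref{rule}, the update is
\begin{align}\label{frx}
x_{n+1}=x_n-\tfrac14s_n^\dagger=x_n-\eta_nv_n,\qquad\eta_n:=\frac1{4(n+1)}.
\end{align}
The next lemma shows that $v_n$ obeys inequalities like those for the residual of the Krasnosel'ski\u\i-Mann algorithm, on the logarithmic time scale $\sum_k\eta_k$.

\begin{lem}\label{lem:fr}
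Suppose that $g_0\ne0$ and that \eqref{rule} is used. Then $g_n$ and $s_n$ never vanish, and for all $n\in\mathbb N$ and $x^\star\in\Fix(T)$,
\begin{enumerate}
\item[{\rm(i)}] $1+n/2\le\|g_n\|\|s_n\|\le n+1$; in particular, $\|g_n\|\le\|v_n\|$;
\item[{\rm(ii)}] $(2n+5)\|v_{n+1}-v_n\|^2\le\|v_n\|^2-\|v_{n+1}\|^2$;
\item[{\rm(iii)}] $\ip{v_n}{x_{n+1}-x^\star}\ge\|v_n\|^2/4$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For nonzero $g,s\in H$ and real $t$,
\begin{align}\label{inv}
\|s\|\,\|g-ts^\dagger\|=\|g\|\,\|s-tg^\dagger\|,
\end{align}
because both squares equal $\|g\|^2\|s\|^2-2t\ip gs+t^2$. We show by induction that $g_n\ne0$ and
\begin{align}\label{disc}
\|g_n\|\left\|s_n-\left(1+\frac{3n}4\right)g_n^\dagger\right\|\le\frac n4.
\end{align}
By the triangle inequality, \eqref{disc} implies (i), and in particular $s_n\ne0$. It holds for $n=0$. Assume it for $n$, and put $m:=n+1$. Nonexpansivity and \eqref{frx} give
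\begin{align*}
\|g_{n+1}-g_n+\tfrac14s_n^\dagger\|=\|T(x_{n+1})-T(x_n)\|\le\frac1{4\|s_n\|}.
\end{align*}
Combining this with \eqref{inv} and \eqref{disc} yields
\begin{align*}
\|s_n\|\left\|g_{n+1}-\frac{3m}4s_n^\dagger\right\|\le\frac m4.
\end{align*}
Thus $g_{n+1}\ne0$, and another application of \eqref{inv} gives
\begin{align}\label{disc2}
\left\|s_n-\frac{3m}4g_{n+1}^\dagger\right\|\le\frac m4\|g_{n+1}^\dagger\|.
\end{align}
Since $s_n=s_{n+1}-g_{n+1}^\dagger$, this is \eqref{disc} for $n+1$.

(ii) Inequality \eqref{disc2} is equivalent to $\ip{s_n-mg_{n+1}^\dagger}{2s_n-mg_{n+1}^\dagger}\le0$. Substitute $g_{n+1}^\dagger=s_{n+1}-s_n$, $s_n=mv_n^\dagger$, and $s_{n+1}=(m+1)v_{n+1}^\dagger$ to obtain
\begin{align*}
\ip{v_n^\dagger-v_{n+1}^\dagger}{(m+2)v_n^\dagger-(m+1)v_{n+1}^\dagger}\le0.
\end{align*}
After multiplication by $\|v_n\|^2\|v_{n+1}\|^2$, this reads
\begin{align*}
(m+2)\|v_{n+1}\|^2+(m+1)\|v_n\|^2\le(2m+3)\ip{v_n}{v_{n+1}},
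\end{align*}
which is (ii) after polarization.

(iii) By \eqref{coco}, $\ip{g_n^\dagger}{x_n-x^\star}\ge1/2$. Hence \eqref{frs} and \eqref{frx} give
\begin{align*}
\ip{s_n}{x_{n+1}-x^\star}=\ip{s_n}{x_n-x^\star}-\tfrac14\ge\ip{s_{n-1}}{x_n-x^\star}+\tfrac14.
\end{align*}
Thus $\ip{s_n}{x_{n+1}-x^\star}\ge(n+1)/4$. Multiplication by $(n+1)/\|s_n\|^2$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fr}(ii)]
Lemma \ref{lem:fr}(i) gives $0<\alpha_n=1/(4\|g_n\|^2\|s_n\|^2)\le1/4$. For $x^\star\in\Fix(T)$, put
\begin{align*}
X_k:=\|x_{k+1}-x^\star\|^2,\qquad Y_k:=\ip{v_k}{x_{k+1}-x^\star},\qquad R_k:=\|v_k\|^2,
\end{align*}
and $X_{-1}:=\|x_0-x^\star\|^2$. By \eqref{frx} and Lemma \ref{lem:fr}(iii),
\begin{align}\label{X}
X_k\le X_{k-1}-2\eta_kY_k,\qquad Y_k\ge R_k/4.
\end{align}
Thus $(X_k)$ is nonincreasing, and so is $(R_k)$ by Lemma \ref{lem:fr}(ii). Take $x^\star:=P_{\Fix(T)}(x_0)$ and sum \eqref{X} to get $R_n\sum_{k=0}^n\eta_k\le2D^2$. The stated bound follows from $\|g_n\|^2\le R_n$ and $\sum_{k=0}^n\eta_k\ge\frac14\ln(n+2)$.

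Since $g_n\to0$, the demiclosedness principle \cite[Corollary 4.18]{bc} places every weak sequential cluster point of $(x_n)$ in $\Fix(T)$. A sequence with this property whose distance to each point of $\Fix(T)$ is nonincreasing converges weakly to such a point \cite[Theorem 5.5]{bc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fr}(iii)]
Keep $x^\star=P_{\Fix(T)}(x_0)$ and fix $\epsilon\in(0,1)$. For a given $n\ge1$ and $0\le k\le n$, define
\begin{gather*}
S:=\frac1{1-\epsilon}\sum_{j=1}^n\eta_j,\qquad t_k:=\frac1S\sum_{j=1}^k\eta_j\in[0,1-\epsilon],\qquad W_k:=2Y_k+SR_k,\\
a_k:=(1-t_k)e^{t_k},\qquad b_k:=\frac{1-\epsilon}2\,t_ke^{t_k},\qquad V_k:=a_kX_k+b_kW_k.
\end{gather*}
Let $k\ge1$ and $\Delta_k:=v_k-v_{k-1}$. By \eqref{frx} and Lemma \ref{lem:fr}(ii),
\begin{align*}
Y_k-Y_{k-1}=\ip{\Delta_k}{x_k-x^\star}-\eta_kR_k,\qquad R_k-R_{k-1}\le-\frac{\|\Delta_k\|^2}{2\eta_k}.
\end{align*}
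Young's inequality then gives $W_k-W_{k-1}\le2\eta_kX_{k-1}/S-2\eta_kR_k$. Together with \eqref{X}, this yields
\begin{align*}
V_k-V_{k-1}\le{}&\left[a_k-a_{k-1}+\frac{2\eta_kb_{k-1}}S\right]X_{k-1}
-2\bigl[\eta_ka_k-(b_k-b_{k-1})\bigr]Y_k\\
&+\bigl[S(b_k-b_{k-1})-2\eta_kb_{k-1}\bigr]R_k.
\end{align*}
The first bracket is nonpositive, because
\begin{align*}
a_{k-1}-a_k=\int_{t_{k-1}}^{t_k}te^t\,dt\ge\frac{2\eta_kb_{k-1}}S.
\end{align*}
Since $t_k-t_{k-1}=\eta_k/S\le1/S$, the mean value theorem shows that the second and third brackets are
\begin{align*}
\eta_k\bigl(a_k+O(1/S)\bigr)\quad\text{and}\quad\eta_k\left(\frac{1-\epsilon}2\,a_k+O(1/S)\right),
\end{align*}
with absolute implied constants. We have $a_k\ge\epsilon$, and $S\to\infty$ as $n\to\infty$. For all $n$ beyond a threshold depending only on $\epsilon$, the second bracket is therefore positive, and $Y_k\ge R_k/4$ gives
\begin{align*}
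V_k-V_{k-1}\le\eta_kR_k\left(-\frac{\epsilon^2}2+O(1/S)\right)\le0\qquad(1\le k\le n).
\end{align*}
Hence $b_nS\|g_n\|^2\le V_n\le V_0=X_0\le D^2$. Finally,
\begin{align*}
b_nS=\frac{(1-\epsilon)e^{1-\epsilon}}2\sum_{j=1}^n\eta_j\sim\frac{(1-\epsilon)e^{1-\epsilon}}8\ln n,
\end{align*}
and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Algorithm \eqref{cg} with negative $\beta_n$}
We now improve on the order of \eqref{count}. During a Krasnosel'ski\u\i-Mann run in which the residual decreases slowly, the difference $y_{n-1}$ is small, and on average it points away from the fixed points. A long step along $-y_{n-1}$ then makes substantial progress. Choosing its time at random allows us to use a property that holds only on average.

\begin{algo}\label{algo}
\leavevmode

Step 0. Choose $x_0\in H$, $\varepsilon>0$, and an integer $M\ge1$. Set $n:=0$.

Step 1. If $\|g_n\|\le\varepsilon$, stop and set $N:=n$. Otherwise put $c_n:=M\varepsilon^2/\|g_n\|^2\in(0,M)$.

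Step 2. Call $n$ \emph{regular} if $n\ge1$, iteration $n-1$ took a short step, and $c_n\le c_{n-1}+1/2$. If $n$ is regular, put
\begin{align*}
\gamma_n:=\min\{\gamma_{n-1}+1,\,c_{n-1}\},\qquad q_n:=\gamma_n\frac{\|y_{n-1}\|^2}{\|g_n\|^2}.
\end{align*}
Otherwise put $\gamma_n:=q_n:=0$.

Step 3. With probability $q_n$, take the \emph{long step}
\begin{align*}
x_{n+1}:=x_n-\frac12g_n-\frac{h_n}2y_{n-1},\qquad h_n:=\frac{\|g_n\|^2}{\|y_{n-1}\|^2}.
\end{align*}
Otherwise take the \emph{short step} $x_{n+1}:=x_n-g_n/2$.

Step 4. Increase $n$ by one and return to Step 1.
\end{algo}

At a regular index, Lemma \ref{lem:short} gives
\begin{align}\label{q}
q_n\le c_{n-1}\left(\frac{\|g_{n-1}\|^2}{\|g_n\|^2}-1\right)=c_n-c_{n-1}\le\frac12,
\end{align}
so $q_n$ is a probability. The algorithm has the form \eqref{cg}. A short step corresponds to $\beta_{n-1}=0$ and $\alpha_n=1/2$. A long step always follows a short one, so that $d_{n-1}=-g_{n-1}$, and it corresponds to
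\begin{align*}
\beta_{n-1}=-\frac{h_n}{1+h_n}\in(-1,0),\qquad\alpha_n=\frac{1+h_n}2.
\end{align*}

\begin{thm}\label{thm:neg}
For every nonexpansive $T$ with $\Fix(T)\ne\emptyset$, the stopping index of Algorithm \ref{algo} satisfies
\begin{align*}
\mathbb E[N]\le\frac{4D^2}{M\varepsilon^2}+2M^2\,4^M.
\end{align*}
\end{thm}

For $M:=\lceil\log_4(\bar D/\varepsilon)\rceil$, the second term is $O((\bar D/\varepsilon)\ln^2(\bar D/\varepsilon))$. This proves Theorem \ref{thm:main}(iv).

\subsubsection{Proof of Theorem \ref{thm:neg}}
Put $N:=\infty$ if the algorithm does not stop. For each $n$ there are only finitely many possible histories, so the conditional expectations below are finite.

\begin{lem}\label{lem:neg}
$\mathbb E\bigl[\sum_{n<N}(1+\gamma_n)\|g_n\|^2\bigr]\le4D^2$.
\end{lem}

\begin{proof}
Let $x^\star:=P_{\Fix(T)}(x_0)$, $z_n:=x_n-g_n/2$, and $\phi_n:=\ip{g_n}{z_n-x^\star}$. By \eqref{coco}, $\phi_n\ge0$. Moreover,
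\begin{align}\label{z}
\|z_n-x^\star\|^2=\|x_n-x^\star\|^2-\phi_n-\tfrac14\|g_n\|^2.
\end{align}
Let $\mathbb E_n$ denote expectation conditional on the history up to $x_n$. Suppose that $n<N$ is regular. Then $x_n=z_{n-1}$, and Lemma \ref{lem:short} gives
\begin{align*}
\ip{y_{n-1}}{z_n-x^\star}=\phi_n-\phi_{n-1}+\tfrac12\ip{g_{n-1}}{g_n}\ge\phi_n-\phi_{n-1}+\tfrac12\|g_n\|^2.
\end{align*}
If $y_{n-1}\ne0$, then $q_nh_n=\gamma_n$, and Step 3 gives
\begin{align*}
\mathbb E_n\|x_{n+1}-x^\star\|^2=\|z_n-x^\star\|^2-\gamma_n\ip{y_{n-1}}{z_n-x^\star}+\frac{\gamma_n}4\|g_n\|^2.
\end{align*}
If $y_{n-1}=0$, then $x_{n+1}=z_n$, and the same relation holds with $\le$. Combining these formulas, we obtain
\begin{align*}
\mathbb E_n\|x_{n+1}-x^\star\|^2+(1+\gamma_n)\phi_n
\le\|x_n-x^\star\|^2+\gamma_n\phi_{n-1}-\frac{1+\gamma_n}4\|g_n\|^2.
\end{align*}
For an irregular $n<N$ this is just \eqref{z}, with the convention $\phi_{-1}:=\gamma_{-1}:=0$.

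We always have $\gamma_n\le1+\gamma_{n-1}$. Hence the nonnegative variables
\begin{align*}
U_n:=\|x_n-x^\star\|^2+(1+\gamma_{n-1})\phi_{n-1}
\end{align*}
satisfy $U_0=D^2$ and $\mathbb E_nU_{n+1}\le U_n-(1+\gamma_n)\|g_n\|^2/4$ on $\{n<N\}$. Summation up to $\min\{n,N\}$ and monotone convergence give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Call $n<N$ \emph{good} if it is regular and $\gamma_n=c_{n-1}$. At a good index, $1+\gamma_n\ge c_n$, and so $(1+\gamma_n)\|g_n\|^2\ge M\varepsilon^2$. By Lemma \ref{lem:neg}, the expected number of good indices is at most $4D^2/(M\varepsilon^2)$.

We count the other indices. A regular index that follows a good one is good, because $c_n\le c_{n-1}+1$ when $n$ is good. Among $M$ consecutive regular indices, at least one is good, since otherwise the last would have $\gamma_n\ge M>c_{n-1}$. Hence every index that is not good belongs to $\{j,\dots,j+M-1\}$ for some irregular $j$.

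Divide the indices $n<N$ into \emph{phases}, starting a new phase after each long step. Within a phase, $(c_n)$ is nondecreasing by Lemma \ref{lem:short} and lies in $(0,M)$. It therefore has at most $2M-1$ increments larger than $1/2$. Counting the first index as well, a phase has at most $2M$ irregular indices. The number of indices that are not good is thus at most $2M^2$ times the number of phases.

Condition on the history at the start of a phase. As long as only short steps are taken, the iterates and the numbers $q_n$ are deterministic. Along this trajectory, $\sum q_n\le M$ by \eqref{q}. Since $1-q\ge4^{-q}$ on $[0,1/2]$, the probability that the phase has no long step is
\begin{align*}
\prod(1-q_n)\ge4^{-M}.
\end{align*}
Such a phase is the last one. The expected number of phases is therefore at most $4^M$, which completes the proof.
\end{proof}

\section{Application to constrained smooth convex optimization}\label{sec:3}
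Let $C\subset H$ be nonempty, closed, and convex, and let $f\colon H\to\mathbb R$ be convex with $L$-Lipschitz gradient. Assume that the problem
\begin{align}\label{csco}
\text{minimize } f(x)\text{ subject to } x\in C
\end{align}
has a solution. For $\lambda\in(0,2/L]$, the mapping $T:=P_C(\Id-\lambda\nabla f)$ is nonexpansive, and its fixed points are the solutions of \eqref{csco} \cite[Section 1]{iiduka}.

By Theorems \ref{thm:pos}(ii) and \ref{thm:fr}(ii), the SD, PRP+, HS+, and FR algorithms with \eqref{rule} converge weakly to a solution of \eqref{csco}. This requires no assumption on the existence of step sizes, on descent, or on boundedness of the iterates.

One might hope that the special form of $T$ rescues the DY formula too. The next theorem shows that it does not. It includes the value $\lambda=2/L$ used for the quadratic programs in \cite{iiduka}.

\begin{thm}\label{thm:qp}
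Let $L>0$, $\lambda\in(1/L,2/L]$, and $r:=\lambda L-1$. In $\mathbb R^2$, let
\begin{align*}
f(\xi_1,\xi_2):=\frac{\xi_1^2-2r\xi_1\xi_2+\xi_2^2}{2\lambda},\qquad C:=\mathbb R\times\{0\}.
\end{align*}
Then $f$ is convex, $\nabla f$ has Lipschitz constant $L$, and $0$ is the unique solution of \eqref{csco}. For every $x_0\notin C$ and every sequence of positive step sizes, Algorithm \eqref{cg} with $T=P_C(\Id-\lambda\nabla f)$ and $\beta_n=\beta_n^{\rm DY}$ satisfies
\begin{align*}
\inf_{n\in\mathbb N}\|g_n\|>0\quad\text{and}\quad\inf_{n\in\mathbb N}\|x_n\|>0.
\end{align*}
\end{thm}

The function $f$ is strongly convex when $\lambda<2/L$, and the projected gradient method solves this problem in two steps. Since \cite[Theorem 2.2]{iiduka} gives $g_n\to0$ whenever all steps satisfy \eqref{wolfe}, every DY run on this problem must violate \eqref{wolfe} at some iteration.

\subsection{Proof of Theorem \ref{thm:qp}}
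The Hessian of $f$ has eigenvalues $(1\pm r)/\lambda$ with $r\in(0,1]$, which gives the assertions about $f$. We have $T(\xi_1,\xi_2)=(r\xi_2,0)$. For $s=\xi_1+\ii\xi_2\ne0$,
\begin{align*}
\Re(\bar sG(s))=|s|^2-r\xi_1\xi_2\in\left[\tfrac12|s|^2,\tfrac32|s|^2\right],\qquad\Im(\bar sG(s))=r\xi_2^2.
\end{align*}
The second coordinate of $g_0$ equals that of $x_0$ and is nonzero. Lemma \ref{lem:dy} therefore applies, with
\begin{align}\label{kappa}
\kappa(s)\ge\frac{2r}3\sin^2(\arg s).
\end{align}
It suffices to prove that $(s_n)$ is bounded, because $1/|s_n|\le|g_n|\le2|x_n|$. The new difficulty is that $\kappa$ vanishes on the real axis. We show that the directions keep turning, so that they cannot remain near this axis while $|s_n|$ grows.

Put
\begin{align*}
a_n:=\arg(1+\ii\tau_{n+1})\in[a_0,\pi/2),\qquad b_n:=\arg(1-u_n+\ii\tau_{n+1})\in(a_n,\pi),
\end{align*}
and $\delta_n:=b_n-a_n\in(0,\pi-a_0)$. Note that $a_0>0$. By Lemma \ref{lem:dy}(iii), we can write $s_n=|s_n|e^{-\ii\psi_n}$ with $\psi_{n+1}=\psi_n+\delta_n$, and
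\begin{align}\label{growth}
\ln\frac{|s_{n+1}|}{|s_n|}=\ln\frac{\sin b_n}{\sin a_n}=\int_{a_n}^{b_n}\cot t\,dt\le\frac{\delta_n}{\tau_{n+1}}.
\end{align}
Moreover, $u_n=\tau_{n+1}(\cot a_n-\cot b_n)\ge\tau_{n+1}\delta_n$. Lemma \ref{lem:dy}(ii) thus gives, for $n\ge1$,
\begin{align}\label{tau}
\ln\frac{\tau_{n+1}}{\tau_n}\ge\frac{\tau_{n+1}-\tau_n}{\tau_{n+1}}\ge\delta_n\kappa(s_n).
\end{align}

Let $\omega:=a_0/3$, $\kappa_0:=(2r/3)\sin^2\omega$, and
\begin{align*}
I:=\bigcup_{j\in\mathbb Z}[j\pi-2\omega,\,j\pi-\omega].
\end{align*}
Suppose that $[\psi_n,\psi_{n+1}]$ meets the $j$th interval of $I$. Since $\delta_n<\pi-3\omega$, we have
\begin{align*}
(j-1)\pi+\omega\le\psi_n\le j\pi-\omega,
\end{align*}
and so $\kappa(s_n)\ge\kappa_0$ by \eqref{kappa}. In all cases, therefore, $\delta_n\kappa(s_n)$ is at least $\kappa_0$ times the measure of $I\cap[\psi_n,\psi_{n+1}]$. Every interval of length $\pi$ meets $I$ in a set of measure $\omega$. Summing \eqref{tau} gives
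\begin{align*}
\tau_{n+1}\ge\tau_1\exp\left(\kappa_0\omega\left(\frac{\psi_{n+1}-\psi_1}\pi-1\right)\right)\qquad(n\ge1).
\end{align*}
Consequently,
\begin{align*}
\sum_{n=1}^\infty\frac{\delta_n}{\tau_{n+1}}\le\frac{e^{\kappa_0\omega}}{\tau_1}\int_0^\infty e^{-\kappa_0\omega t/\pi}\,dt<\infty.
\end{align*}
By \eqref{growth}, $(s_n)$ is bounded. \qed

\section{Conclusion and Future Work}\label{sec:4}
The best worst-case behavior that a line search can obtain is now known for each of the five algorithms of \cite{iiduka}. To reach residual $\varepsilon$, the DY algorithm may never suffice, the FR algorithm needs $\exp((8/e+o(1))D^2/\varepsilon^2)$ iterations, and the other three need $(4/e+o(1))D^2/\varepsilon^2$. No nonnegative formula does better, whereas negative parameters improve the order by at least a logarithmic factor.

Two matters remain open. First, we have not determined the optimal complexity of \eqref{cg} with parameters of both signs. In particular, we do not know whether the gain in Theorem \ref{thm:neg} can be made polynomial or obtained deterministically. Our lower bounds do not cover signed formulas such as the Hager--Zhang formula, which was tested numerically in \cite{iiduka}.

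Second, the lower bounds in Theorem \ref{thm:main}(i) and (iii) concern the class of all nonexpansive mappings, and faster rates may be attainable for projected gradient mappings. For that subclass, Theorem \ref{thm:qp} leaves open whether the DY formula admits a convergent line search when $\lambda\le1/L$ or when the initial point is feasible.

\end{document}
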